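# LIMITS OF RAPID LOCAL CONVERGENCE FOR DEGENERATE NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized Lagrange–Newton methods converge quadratically near a noncritical multiplier, with no constraint qualification. We determine what deterministic methods can guarantee when every multiplier may be critical. The setting is a KKT point of an equality constrained problem with locally Lipschitz second derivatives. If the reduced Hessians of all the multipliers share a null vector, no method is locally superlinear on all problems with the same first derivatives and reduced Hessians at the solution. Otherwise, let $s$ be the least number of multipliers whose reduced Hessians share no null vector. With one Lagrangian Hessian per evaluation, the best worst-case R-order for a given $s$ is exactly the positive root of $t^s=t^{s-1}+1$. A method that solves one linear system per iteration attains this order. The matching lower bound allows unlimited memory and holds on a single finite-dimensional problem. At a local minimizer where the constraint Jacobian has rank deficiency $c\ge1$, a finite $s$ is at most $c$, and this bound is sharp. For inequality constraints we extend the algorithm, and under strict complementarity the classification as well.

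**Key words.** nonlinear programming, degeneracy, critical multipliers, order of convergence, lower bounds

**AMS subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction.

We study the local solution of the problem

$$\min_z\ \phi(z)\qquad\text{subject to } h(z)=0, \tag{1.1}$$

with $\phi:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$. Its Lagrangian is $\mathcal L(z,\gamma)=\phi(z)+\gamma^Th(z)$. A feasible point $z^*$ is a KKT point if the multiplier set

$$\mathcal S_\gamma=\{\gamma\mid\nabla_z\mathcal L(z^*,\gamma)=0\}$$

is nonempty. The $n\times p$ matrix $\nabla h(z^*)$ may have any rank.

Wright [18] showed that a stabilized Lagrange–Newton method, Algorithm SLN, converges quadratically near any multiplier that satisfies the second-order sufficient condition. Each iteration uses one Hessian of the Lagrangian and solves one linear system. Inequality constraints are reduced to (1.1) by identifying the active set. Apart from smoothness and the existence of a multiplier, the second-order condition is the only hypothesis left in that work. We ask how far it can be weakened, for any algorithm, and what the weakening costs.

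Let

$$K=\ker\nabla h(z^*)^T,\qquad H(\gamma)=\nabla^2_{zz}\mathcal L(z^*,\gamma).$$

The *reduced Hessian* of $\gamma\in\mathcal S_\gamma$ is the restriction of the bilinear form $H(\gamma)$ to $K$. Its null space is

$$N(\gamma)=\{w\in K\mid H(\gamma)w\in\operatorname{range}\nabla h(z^*)\}. \tag{1.2}$$

The multiplier is *critical* if $N(\gamma)\ne\{0\}$. We call $\gamma_1,\dots,\gamma_s\in\mathcal S_\gamma$ *jointly noncritical* if

$$N(\gamma_1)\cap\dots\cap N(\gamma_s)=\{0\}. \tag{1.3}$$

The *index* of $z^*$ is the least $s\ge1$ for which such multipliers exist, and is infinite if there is no such $s$. The second-order sufficient condition implies index 1.

Let $\tau_r$ be the positive root of $t^r=t^{r-1}+1$, so that

$$\tau_1=2,\quad \tau_2=1.618\ldots,\quad \tau_3=1.465\ldots,\qquad \tau_r\downarrow1 .$$

For data with locally Lipschitz second derivatives, we prove the following.

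1. If the index is at most $s$, a method using one Lagrangian Hessian per iteration converges with R-order at least $\tau_s$, when started near $z^*$ and $s$ jointly noncritical multipliers (Theorem 4.2).
2. No deterministic method using one Lagrangian Hessian per evaluation guarantees a higher order on problems of index $s$. This is so even if $z^*$ is the only KKT point and the unique global minimizer (Theorem 5.2).
3. If the index is infinite, no deterministic method guarantees superlinear convergence on the problems that have the same first derivatives and reduced Hessians (Theorem 5.4). Finite index is therefore the weakest condition on these data under which superlinear convergence can be guaranteed.

At a local minimizer, a finite index is at most $\max(c,1)$, where $c=p-\operatorname{rank}\nabla h(z^*)$ (Theorem 2.2). It follows that, over minimizers of finite index with rank deficiency at most $c\ge1$, the optimal order is exactly $\tau_c$. One dependency among the constraint gradients costs nothing, while two reduce the order to the golden ratio.

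Section 2 treats the index and the computational model, and section 3 gives an error bound. The algorithm is in section 4 and the lower bounds are in section 5. Section 6 deals with inequalities, and section 7 with an example and the scope of the results.

**1.1. Previous work.** Stabilized SQP was introduced by Wright [17]. The hypotheses needed for rapid convergence to a degenerate solution were then reduced by Hager [7], Izmailov and Solodov [10], Wright [18], and Fernández and Solodov [5].

The closest result to ours is that of Izmailov and Solodov [11], who showed that for equality constraints a noncritical multiplier suffices. This is the case of index 1. Hang and Sarabi [8] have recently studied the method under noncriticality for composite problems. Near critical multipliers, Newton-type methods are known to converge linearly under a 2-regularity condition [9], and dual iterates can be adjusted to counter this attraction [6]. Wu, Wang, and Hu [19] give an example in which the primal iterates of stabilized SQP are not Q-superlinear. These negative results concern particular methods. Ours apply to all deterministic methods, on problems with no noncritical multiplier to which one could move.

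Several of our tools are borrowed.

- Restoring regularity by appending equations that express a loss of rank is the idea of deflation [12]. In the language of singularity theory, finite index means that the second Boardman number [1] of the map $(\phi,h)$ is zero.
- Our step is a Levenberg–Marquardt step, analyzed under an error bound in the manner of [20, 4].
- The numbers $\tau_r$ are familiar from secant methods and cyclic updating of Jacobians [14, 15].
- Adversary arguments for maximal order appear in [2], and resisting oracles for optimization in [13]. The scalar construction in Theorem 5.4 is the usual argument for the optimality of bisection [16].

To our knowledge, the classification by the index and the construction in section 5.1 are new.

## 2. Assumptions, the index, and the computational model.

ASSUMPTION 1. *The functions $\phi$ and $h$ are twice continuously differentiable, $z^*$ is a KKT point of* (1.1)*, and the second derivatives are Lipschitz near $z^*$.*

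**2.1. The index.** The set $\mathcal S_\gamma$ is an affine space of dimension $c=p-\operatorname{rank}\nabla h(z^*)$.

LEMMA 2.1. *Let Assumption* 1 *hold. The index is finite if and only if $\bigcap_{\gamma\in\mathcal S_\gamma}N(\gamma)=\{0\}$, and it is then at most $c+1$. If it is at most $s$, then almost every element of $\mathcal S_\gamma^s$ is jointly noncritical.*

*Proof.* Since $H(\gamma)$ is affine in $\gamma$, the intersection over $c+1$ affinely independent multipliers equals the intersection over all of them. Condition (1.3) says that the matrix formed by stacking $s$ reduced Hessians has full column rank. Its Gram determinant is a polynomial on $\mathcal S_\gamma^s$, which is nonzero almost everywhere if it is nonzero somewhere. ∎

At minimizers the bound improves by one.

THEOREM 2.2. *Let Assumption* 1 *hold, and let $z^*$ be a local minimizer of finite index. Then the index is at most $\max(c,1)$.*

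*Proof.* By Lemma 2.1, it suffices to rule out index $c+1$ with $c\ge1$. Suppose that this case occurs. Put $f=(\phi-\phi(z^*),h)$, and write $f'$ and $f''$ for its derivatives at $z^*$. Then $\ker f'=K$. The space $\Lambda=(\operatorname{range}f')^\perp$ has dimension $c+1$, and the multiples of the vectors $(1,\gamma)$ with $\gamma\in\mathcal S_\gamma$ are dense in it.

For $v,w\in K$, let $Q(v,w)$ be the orthogonal projection of $f''[v,w]$ onto $\Lambda$. Thus $w\in N(\gamma)$ exactly when $(1,\gamma)\perp Q(v,w)$ for all $v\in K$.

Take a line $\mathbb Ru\subset\Lambda$, and approximate a basis of $\Lambda\cap u^\perp$ by multiples of vectors $(1,\gamma)$. Any $c$ multipliers have a common unit null vector. By compactness, there are a unit vector $w_u\in K$ and a linear functional $\ell_u$ with

$$Q(v,w_u)=\ell_u(v)\,u\qquad\text{for all } v\in K .$$

We have $\ell_u\ne0$ because the index is finite. Fix one such $w_u$ for each line.

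For distinct lines, symmetry gives $Q(w_u,w_{u'})\in\mathbb Ru\cap\mathbb Ru'=\{0\}$. The vectors $w_u$ with $Q(w_u,w_u)\ne0$ are therefore linearly independent, so they come from only finitely many lines. Since $\dim\Lambda\ge2$, we can choose a basis $u_0,\dots,u_c$ of $\Lambda$ that avoids these lines. Choose $\bar v\in K$ with $\ell_{u_i}(\bar v)\ne0$ for all $i$, and put $v(t)=\bar v+\sum_it_iw_{u_i}$. Then

$$Q(v(t),v(t))=Q(\bar v,\bar v)+2\sum_{i=0}^c t_i\,\ell_{u_i}(\bar v)\,u_i$$

is an affine bijection from $\mathbb R^{c+1}$ onto $\Lambda$. Also, $f'$ maps $K^\perp$ bijectively onto $\Lambda^\perp$. Hence

$$G(t,d)=f'd+\tfrac12f''[v(t),v(t)]$$

is a homeomorphism from $\mathbb R^{c+1}\times K^\perp$ onto $\mathbb R^{p+1}$.

As $\epsilon\downarrow0$, the maps $G_\epsilon(t,d)=\epsilon^{-2}f(z^*+\epsilon v(t)+\epsilon^2d)$ converge to $G$ uniformly on compact sets. For small $\epsilon$, the map $G_\epsilon\circ G^{-1}$ moves each point of the closed unit ball about $(-1,0)$ by at most 1. By Brouwer's theorem, it takes the value $(-1,0)$ in that ball. This yields feasible points within $O(\epsilon)$ of $z^*$ with objective value $\phi(z^*)-\epsilon^2$, a contradiction. ∎

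**2.2. Methods.** Fix an integer $q\ge1$. In one *evaluation*, an algorithm names a point $z$ and receives

$$\phi(z),\quad h(z),\quad\nabla\phi(z),\quad\nabla h(z),\quad\nabla^2\phi(z).$$

It then names up to $q$ vectors $\gamma\in\mathbb R^p$, one after another, and receives $\nabla^2_{zz}\mathcal L(z,\gamma)$ for each. An iteration of Algorithm SLN or of basic SQP is one evaluation with $q=1$. The choice $q=p$ gives access to all second derivatives.

A *run* is any deterministic rule that makes these choices from the replies received so far, and reports an estimate $z^k$ after $k$ evaluations. Memory and computation are unrestricted. A run that stops is regarded as repeating its last evaluation and estimate. A *method* assigns a run to each vector of starting data, such as a point and some multiplier estimates.

The estimates converge to $z^*$ with *R-order at least* $t>1$ if, for every $t'\in(1,t)$, we have $\|z^k-z^*\|\le\exp(-(t')^k)$ for all large $k$. A method *guarantees order $t$* on a class if, for each problem in the class, this holds from some nonempty open set of starting data.

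The open set may depend on the problem, so defeating one run is not enough. We will defeat countably many runs at once, for example those from all rational starting data.

LEMMA 2.3. *Given countably many runs, there is a single run $R$ with the following property on every problem. For each given run and each $\alpha>1$, there are infinitely many $k$ such that its estimate $z^k$ is among the first $\alpha k$ evaluation points of $R$.*

*Proof.* List the runs so that each occurs infinitely often. Suppose that $R$ has made $m$ evaluations before stage $l$. In stage $l$, it advances the $l$th run on the list by $l(m+1)$ evaluations, and then evaluates at that run's current estimate $z^k$. At this point $k\ge l(m+1)$, and $R$ has made $(l+1)(m+1)\le(1+1/l)k$ evaluations. ∎

**2.3. Notation.** Vector norms are Euclidean, and linear maps carry the induced norm. Matrices used as variables in section 5.1 carry the Frobenius norm and inner product. The letter $C$ denotes positive constants whose value may change from line to line.

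## 3. A distance-to-solution estimate.

We use the KKT residuals of several multipliers together. For $X=(z,\gamma_1,\dots,\gamma_s)$, define

$$\Phi(X)=\big(\nabla_z\mathcal L(z,\gamma_1),\dots,\nabla_z\mathcal L(z,\gamma_s),\,h(z)\big). \tag{3.1}$$

This map vanishes on the affine space $\mathcal M=\{z^*\}\times\mathcal S_\gamma^s$, whose direction space is

$$\mathcal N=\{0\}\times(\ker\nabla h(z^*))^s .$$

Write $\hat X$ for the projection of $X$ onto $\mathcal M$, and put $d(X)=\|X-\hat X\|$.

THEOREM 3.1. *Let Assumption* 1 *hold, and let $\bar X=(z^*,\bar\gamma_1,\dots,\bar\gamma_s)$ with jointly noncritical multipliers $\bar\gamma_j$. Then $\ker\Phi'(\bar X)=\mathcal N$, and for all $X$ near $\bar X$,*

$$d(X)/C\le\|\Phi(X)\|\le C\,d(X). \tag{3.2}$$

*Proof.* A vector $(w,\xi_1,\dots,\xi_s)$ lies in the kernel exactly when $w\in K$ and $H(\bar\gamma_j)w+\nabla h(z^*)\xi_j=0$ for every $j$. By (1.3) this forces $w=0$, which proves the first claim. Since $\Phi(\hat X)=0$ and $\|\hat X-\bar X\|\le\|X-\bar X\|$, we have

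$$\Phi(X)=\Phi'(\bar X)(X-\hat X)+O(\|X-\bar X\|\,d(X)).$$

The vector $X-\hat X$ lies in $\mathcal N^\perp$, where $\Phi'(\bar X)$ is injective. This gives (3.2). ∎

## 4. An algorithm for the equality constrained problem.

**4.1. The algorithm and its convergence.** The Jacobian $\Phi'(X)$ contains $s$ Lagrangian Hessians. We replace them by stored matrices $B_j$, which are refreshed in rotation, and set

$$A=\begin{bmatrix}B_1&\nabla h(z)&&\\ \vdots&&\ddots&\\ B_s&&&\nabla h(z)\\ \nabla h(z)^T&0&\cdots&0\end{bmatrix}.$$

The step $\Delta$ is defined by

$$(A^TA+\mu I)\Delta=-A^T\Phi(X),\qquad\mu=\|\Phi(X)\|. \tag{4.1}$$

Put $r=\lceil s/q\rceil$, and divide $\{1,\dots,s\}$ into groups $G_0,\dots,G_{r-1}$ of size at most $q$.

ALGORITHM CM (cyclic multipliers).

> Given $X^0$, set $B_j=\nabla^2_{zz}\mathcal L(z^0,\gamma^0_j)$ for all $j$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $B_j\leftarrow\nabla^2_{zz}\mathcal L(z^k,\gamma_j^k)$ for $j\in G_{k\bmod r}$.
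> 2. Stop if $\Phi(X^k)=0$.
> 3. Solve (4.1) at $X^k$ for $\Delta^k$, and set $X^{k+1}=X^k+\Delta^k$.

The initialization takes $r$ evaluations, and each iteration takes one. The separate matrix $\nabla^2\phi$ is not used.

LEMMA 4.1. *Under the hypotheses of Theorem* 3.1*, there are $\delta>0$ and $C$ with the following property. If $\|X-\bar X\|\le\delta$, $\beta=\|A-\Phi'(X)\|\le\delta$, and $d=d(X)>0$, then*

$$\|X+\Delta-\hat X\|\le C(\beta+d)\,d .$$

*Proof.* Let $E=X-\hat X$. Then $\Phi(X)=AE+\rho$ with $\|\rho\|\le(\beta+Cd)d$. For small $\delta$, Theorem 3.1 gives $d/C\le\mu\le Cd$. We also have

$$\|U\|\le C\|AU\|\quad(U\in\mathcal N^\perp),\qquad\|AU\|\le Cd\,\|U\|\quad(U\in\mathcal N). \tag{4.2}$$

The first bound holds because $A$ is close to $\Phi'(\bar X)$. The second holds because, for $U\in\mathcal N$, the product $AU$ involves only the blocks $\nabla h(z)=\nabla h(z^*)+O(d)$.

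Write $D=E+\Delta=D_0+D_1$ with $D_0\in\mathcal N$ and $D_1\in\mathcal N^\perp$. Equation (4.1) becomes

$$(A^TA+\mu I)D=\mu E-A^T\rho. \tag{4.3}$$

Let $\nu=(\|AD\|^2+\mu\|D\|^2)^{1/2}$. By (4.2) and $d\le C\sqrt\mu$,

$$\|D_1\|\le C(\|AD\|+d\|D_0\|)\le C\nu .$$

Taking the inner product of (4.3) with $D$, and using $E\perp\mathcal N$, we obtain

$$\nu^2\le\mu d\|D_1\|+\|\rho\|\,\|AD\|\le C(\beta+d)\,d\,\nu .$$

Thus $\nu$ and $\|D_1\|$ are at most $C(\beta+d)d$. The inner product of (4.3) with $D_0$ gives

$$\mu\|D_0\|^2=-(AD_0)^T(AD+\rho)\le Cd\,\|D_0\|(\nu+\|\rho\|).$$

Since $\mu\ge d/C$, the same bound holds for $\|D_0\|$. ∎

THEOREM 4.2. *Under the hypotheses of Theorem* 3.1*, let $X^0$ be sufficiently close to $\bar X$. Then Algorithm CM either stops at a point of $\mathcal M$ or converges Q-superlinearly to one, and*

$$\|z^k-z^*\|\le d(X^k)\le C\,2^{-\tau_r^k},\qquad r=\lceil s/q\rceil .$$

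*Proof.* By (3.2), the algorithm can stop near $\bar X$ only on $\mathcal M$. Put $d_k=d(X^k)$, with $d_k=d_0$ for $k<0$, and let $\delta_0=\|X^0-\bar X\|$. We show by induction that

$$\|X^{k+1}-\hat X^k\|\le C_1d_kd_{k-r+1}\le d_k/2, \tag{4.4}$$

where $C_1$ is independent of $k$ and $\delta_0$.

Suppose that (4.4) holds at all iterations $i<k$. Then $d_{i+1}\le d_i/2$ and $\|\Delta^i\|\le2d_i$ for these $i$. Hence $\|X^k-X^i\|\le4d_i$ and $\|X^k-\bar X\|\le5\delta_0$. Each $B_j$ in use at iteration $k$ was computed at an iterate $X^i$ with $i\ge\max(0,k-r+1)$. Lipschitz continuity therefore gives $\beta\le Cd_{k-r+1}$. For small $\delta_0$, Lemma 4.1 yields the first inequality in (4.4). The second holds once $C_1\delta_0\le1/2$.

The iterates thus converge to some $X^*\in\mathcal M$, with $d_k\le\|X^k-X^*\|\le4d_k$. By (4.4), the convergence is Q-superlinear. The numbers $m_k=-\log_2(C_1d_k)$ satisfy $m_{k+1}\ge m_k+m_{k-r+1}$ for $k\ge0$, and $m_k\ge1\ge\tau_r^k$ for $k\le0$. By induction, $m_k\ge\tau_r^k$ for all $k$. ∎

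**4.2. Discussion.** The step can be computed from a symmetric system with matrix

$$\begin{bmatrix}I&A\\A^T&-\mu I\end{bmatrix},$$

of order $(s+1)(n+p)$, which preserves the sparsity of the derivatives. As in [18], no rank decision or null-space basis is needed.

Suitable starting multipliers can be computed if a small bound $\delta\ge\|z^0-z^*\|$ is known. Choose $\xi_j\in\mathbb R^p$, and let $\gamma_j^0$ minimize

$$\|\nabla_z\mathcal L(z^0,\gamma)\|^2+\delta\|\gamma-\xi_j\|^2 .$$

Comparison with the projection $\bar\gamma_j$ of $\xi_j$ onto $\mathcal S_\gamma$ gives

$$\|\gamma_j^0-\xi_j\|^2\le\|\bar\gamma_j-\xi_j\|^2+O(\delta),\qquad\|\nabla_z\mathcal L(z^0,\gamma^0_j)\|^2=O(\delta).$$

Hence $\gamma_j^0\to\bar\gamma_j$ as $\delta\to0$. If the index is at most $s$, Lemma 2.1 shows that the $\bar\gamma_j$ are jointly noncritical for almost every choice of $\xi_1,\dots,\xi_s$.

## 5. Lower bounds.

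**5.1. Finite index.** The hard problem is a perturbation of

$$\min_{x,Y}\ \tfrac12\|x\|^2+\|Y\|^4\qquad\text{subject to } Y^Tx=0,$$

where $Y$ is a matrix with $s$ columns. Any $r-1$ consecutive evaluations use at most $s-1$ multipliers, so they leave the curvature in some direction of the constraint space unobserved. We use that direction to move the solution without changing any earlier reply.

LEMMA 5.1. *Let $s,q\ge1$, $r=\lceil s/q\rceil$, $n=(2r+1)(s+1)$, and $p=s$. There is $\epsilon\in(0,1)$ such that, for every run, some problem* (1.1) *satisfying Assumption* 1 *has the following properties.*

(a) *The point $z^*$ has index $s$, and $\nabla h(z^*)=0$.*

(b) *It is the unique global minimizer and the only KKT point.*

(c) *For every $k\ge1$, the $k$th evaluation point is at distance at least $\frac12\epsilon^{\tau_r^k}$ from $z^*$.*

*Proof.* Write $z=(x,Y)$ with $x\in\mathbb R^{2r+1}$ and $Y\in\mathbb R^{(2r+1)\times s}$. The problem will have the form

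$$\phi(x,Y)=\tfrac12\|x\|^2+\psi(Y),\qquad h(x,Y)=F(x,Y)^Tx, \tag{5.1}$$

where $F$ takes values in $\mathbb R^{(2r+1)\times s}$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac14]$ and 0 on $[\frac12,\infty)$. In this proof, constants depend only on $\chi$, $r$, and $s$. Let $\theta\in(0,\frac1{20}]$ be small relative to these constants.

Put $e_k=\epsilon^{\tau_r^k}$ for all integers $k$, with $\epsilon$ so small that $e_k\le\theta$ for $k\ge2-2r$. Put $\rho_k=e_{k-r+1}$. The equation for $\tau_r$ gives, for $k\ge0$,

$$e_{k+1}=\rho_ke_k,\qquad e_k\le\rho_k\le\theta,\qquad\rho_{k+1}\le\theta\rho_k,\qquad\sum_{i>k}e_i\le2\theta e_k. \tag{5.2}$$

*Step 1: construction.* We define functions $F_k,\psi_k$, matrices $M_k,V_k$, and linear maps $T_k$ on the space of matrices $Y$. Evaluation $k$, made at $(x^k,Y^k)$, is answered from (5.1) with $F_k$ and $\psi_k$. Start with

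$$F_0=Y,\quad\psi_0=\|Y\|^4,\quad M_0=V_0=0,\quad T_0=I .$$

Let $\mathcal B_k=\{Y\mid\|Y-M_k\|\le e_k/4\}$, and let $\mathcal B_{-1}$ be the whole space. We maintain

$$F_k(0,Y)=T_k(Y-M_k),\quad\psi_k(Y)=\|Y-M_k\|^4\qquad\text{for } Y\in\mathcal B_{k-1}, \tag{5.3}$$

together with $\|T_k-I\|\le2\sum_{i=0}^{k-1}\rho_i\le\frac12$.

Suppose that $k$ evaluations have been answered, so that the next point $(x^{k+1},Y^{k+1})$ is determined. Call an evaluation $j\ge1$ *recent* if $k-r+2\le j\le k$. The recent evaluations used at most $(r-1)q\le s-1$ multipliers. Choose a unit vector $b\in\mathbb R^s$ orthogonal to all of them.

Next choose $u\ne0$ in $\mathbb R^{2r+1}$ so that, with $V_{k+1}=T_k^{-1}(ub^T)$,

$$\begin{aligned}u^Tx^j&=0&&\text{for recent } j,\\ \langle V_{k+1},Y^j-M_k\rangle&=0&&\text{for recent } j\text{ and for } j=k+1,\\ \langle V_{k+1},V_k\rangle&=0.\end{aligned} \tag{5.4}$$

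This is possible because (5.4) consists of at most $2r$ homogeneous linear equations in $u$. Scale $u$ so that $\|V_{k+1}\|=1$, which gives $\|u\|\le2$. Define

$$M_{k+1}=M_k+e_{k+1}V_{k+1},\qquad\ell_k(Y)=e_k+\langle V_k,Y-M_k\rangle,$$

and make the corrections

$$F_{k+1}=F_k-\rho_k\,\ell_k(Y)\,\chi\!\Big(\frac{\|x\|}{\rho_k}\Big)\chi\!\Big(\frac{\|Y-M_k\|}{\rho_k}\Big)\,ub^T, \tag{5.5}$$

$$\psi_{k+1}=\psi_k+\chi\!\Big(\frac{\|Y-M_k\|}{e_k}\Big)\big(\|Y-M_{k+1}\|^4-\|Y-M_k\|^4\big). \tag{5.6}$$

For $x=0$ and $Y\in\mathcal B_k\subset\mathcal B_{k-1}$, all the cutoffs equal 1. There we have $\psi_{k+1}=\|Y-M_{k+1}\|^4$ and

$$F_{k+1}(0,Y)=T_k\big(Y-M_k-\rho_k\ell_k(Y)V_{k+1}\big).$$

This affine map vanishes at $M_{k+1}$, because $\ell_k(M_{k+1})=e_k$ and $\rho_ke_k=e_{k+1}$. Its linear part $T_{k+1}$ satisfies $\|T_{k+1}-T_k\|\le2\rho_k$. So (5.3) and the bound on $T_k$ are preserved.

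*Step 2: earlier replies do not change.* By the second line of (5.4), $\|Y^j-M_j\|\ge e_j$ for every $j\ge1$. With (5.2), this gives

$$\|Y^j-M_k\|\ge(1-2\theta)e_j>e_j/2\qquad\text{for } k\ge j. \tag{5.7}$$

Hence the correction (5.6) vanishes near $Y^j$ for all $j\le k$. If $j\le k-r+1$, then $e_j\ge\rho_k$, so the correction (5.5) vanishes near $(x^j,Y^j)$ as well.

Now let $j$ be recent. We have

$$h_{k+1}-h_k=(u^Tx)\,\ell_k(Y)\,\omega(x,Y)\,b$$

for a smooth scalar function $\omega$. The factor $u^Tx$ vanishes at $x^j$ by (5.4). Since $k\ge1$ here, $\ell_k(Y)=\langle V_k,Y-M_{k-1}\rangle$, and this vanishes at $Y^j$ by (5.4) at the preceding step. Thus the value and Jacobian of $h_{k+1}-h_k$ are zero at $(x^j,Y^j)$. For each multiplier $\gamma$ used in evaluation $j$, the function $\gamma^T(h_{k+1}-h_k)$ is identically zero, because $\gamma^Tb=0$. The whole reply is therefore unchanged.

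*Step 3: the limit problem.* On the support of the correction (5.5), we have $|\ell_k|\le2\rho_k$ and $\|x\|\le\rho_k$. For derivatives $D^i$ of order $0\le i\le3$, the product rule gives

$$\begin{aligned}\|D^i(F_{k+1}-F_k)\|&\le C\rho_k^{2-i},\\ \|D^i(h_{k+1}-h_k)\|&\le C\rho_k^{3-i},\\ \|D^i(\psi_{k+1}-\psi_k)\|&\le Ce_{k+1}e_k^{3-i}.\end{aligned} \tag{5.8}$$

So $F_k\to F$ in $C^1$, $h_k\to h$ in $C^2$, and $\psi_k\to\psi$ in $C^3$. Also $M_k\to M$ and $T_k\to T$, with $T$ invertible. For small $\theta$,

$$\|D_xF\|\le1,\qquad\|D_YF-I\|\le\tfrac12\qquad\text{everywhere}. \tag{5.9}$$

Where both cutoffs in (5.5) equal 1, the function $h_{k+1}-h_k$ is quadratic. Its third derivative is therefore supported in the shell

$$\rho_k/4\le\max(\|x\|,\|Y-M_k\|)\le\rho_k/2 .$$

By (5.2), all later corrections of $h$ are supported where this maximum is at most $3\theta\rho_k<\rho_k/4$. The shells are thus disjoint, and (5.8) bounds $D^3h_k$ uniformly in $k$. It follows that $h$ has Lipschitz second derivatives.

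By Step 2, every reply is correct for the limit problem, so the run visits the points $(x^k,Y^k)$ on that problem. Put $z^*=(0,M)$. Letting $k\to\infty$ in (5.7) proves (c).

*Step 4: the index.* Passing to the limit in (5.3) shows that $\psi$, $\nabla\psi$, and $\nabla^2\psi$ vanish at $M$, that $F(z^*)=0$, and that $D_YF(z^*)=T$. By (5.5), $D_xF(z^*)=0$. Hence $h(z^*)=0$, $\nabla\phi(z^*)=0$, and $\nabla h(z^*)=0$. Assumption 1 holds, with $K=\mathbb R^n$ and $\mathcal S_\gamma=\mathbb R^s$.

The quadratic form of $H(\gamma)$ at $(\xi,W)$ is $\|\xi\|^2+2\xi^T(TW)\gamma$. Its null vectors are characterized by $\xi+(TW)\gamma=0$ and $\xi\gamma^T=0$. Whether or not $\gamma=0$, this gives

$$N(\gamma)=\{(0,W)\mid(TW)\gamma=0\}.$$

Multipliers are therefore jointly noncritical exactly when they span $\mathbb R^s$. This proves (a).

*Step 5: uniqueness.* Let $Y\ne M$, and let $k$ be the first index with $Y\notin\mathcal B_k$. The corrections of $\psi$ after the $k$th are supported within distance $3\theta e_k$ of $M_k$, so $\psi=\psi_{k+1}$ near $Y$. By (5.3) and (5.6), $\psi(Y)$ is a convex combination of $\|Y-M_k\|^4$ and $\|Y-M_{k+1}\|^4$, and is positive. Thus $z^*$ is the unique global minimizer.

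Moreover, (5.8) gives

$$\big\|\nabla\psi(Y)-4\|Y-M_k\|^2(Y-M_k)\big\|\le C\theta e_k^3 .$$

Since $\|Y-M_k\|>e_k/4$ and $\|M-M_k\|\le e_k/10$, for small $\theta$ we obtain

$$0<\|\nabla\psi(Y)\|\le C\|Y-M\|^3\qquad\text{for } Y\ne M. \tag{5.10}$$

Suppose that $(x,Y)$ is a KKT point with multiplier $\gamma$ and $x\ne0$. Differentiate the Lagrangian in the direction $(x,0)$, and use $h=0$, to get

$$\|x\|^2+\langle D_xF[x],x\gamma^T\rangle=0 .$$

By (5.9), $\|\gamma\|\ge1$. Also $D_xF\ne0$ at this point. By (5.5), there is then a $k$ with $\|x\|\ge\rho_k/4$ and $\|Y-M\|\le\rho_k$. Stationarity in $Y$ reads $\nabla\psi(Y)=-(D_YF)^*[x\gamma^T]$, so

$$\rho_k/8\le\tfrac12\|x\|\,\|\gamma\|\le\|\nabla\psi(Y)\|\le C\rho_k^3 .$$

This is impossible for small $\theta$. Hence $x=0$ at every KKT point. Stationarity in $Y$ and (5.10) then give $Y=M$, which proves (b). ∎

THEOREM 5.2. *Let $s,q,r,n,p$ be as in Lemma* 5.1*. For any countable family of runs, there is one problem satisfying Assumption* 1 *and properties* (a) *and* (b) *of that lemma on which the following holds. For every run in the family and every $t>\tau_r$,*

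$$\|z^k-z^*\|>\exp(-t^k)\qquad\text{for infinitely many } k .$$

*Proof.* Apply Lemma 5.1 to the run $R$ of Lemma 2.3. Choose $\alpha>1$ with $\tau_r^\alpha<t$. For infinitely many $k$, we have $\|z^k-z^*\|\ge\frac12\epsilon^{\tau_r^{\alpha k}}$. This exceeds $\exp(-t^k)$ when $k$ is large. ∎

COROLLARY 5.3. *Let $s,q\ge1$. On each of the following classes of problems satisfying Assumption* 1*, the largest order that a deterministic method can guarantee is exactly $\tau_{\lceil s/q\rceil}$:*

(i) *problems in which $z^*$ has index at most $s$;*

(ii) *problems in which $z^*$ is a local minimizer of finite index and $p-\operatorname{rank}\nabla h(z^*)\le s$.*

*Proof.* By Theorem 2.2, class (ii) is contained in class (i). On class (i), Algorithm CM guarantees this order by Theorem 4.2. For any method, apply Theorem 5.2 to its runs from rational starting data. The resulting problem lies in class (ii), and every nonempty open set of starting data contains a point from which no higher order is achieved. ∎

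In particular, guaranteeing order 2 on these classes takes $s$ Lagrangian Hessians per evaluation. Knowledge of exact multipliers would not help, since every vector is a multiplier in the hard problem.

**5.2. Infinite index.** The next result applies to every problem of infinite index, and for every $q$.

THEOREM 5.4. *Let $(\phi,h)$ satisfy Assumption* 1*, with $z^*$ of infinite index. For any countable family of runs, there is a problem $(\tilde\phi,\tilde h)$ satisfying Assumption* 1 *at a point $\tilde z$, with the following properties.*

(a) *We have $\nabla\tilde\phi(\tilde z)=\nabla\phi(z^*)$ and $\nabla\tilde h(\tilde z)=\nabla h(z^*)$, and every multiplier has the same reduced Hessian in the two problems.*

(b) *If $z^*$ is a local minimizer or a strict local minimizer, so is $\tilde z$. If $\phi$ and $h$ are $C^\infty$, so are $\tilde\phi$ and $\tilde h$.*

(c) *If $\mathcal Z$ is the set of all KKT points of the new problem, then every run in the family satisfies*

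$$\limsup_{k\to\infty}\ \operatorname{dist}(z^k,\mathcal Z)^{1/k}\ge\tfrac12 .$$

*Proof.* By Lemma 2.1, some unit vector $w$ lies in every $N(\gamma)$. Put $t(z)=w^T(z-z^*)$, and define

$$\tilde\phi(z)=\phi(z-t(z)w)+\psi(t(z)),\qquad\tilde h(z)=h(z-t(z)w). \tag{5.11}$$

We construct the scalar function $\psi=\sum_{k\ge1}\omega_k$ against the run $R$ of Lemma 2.3.

Let $I_0=[0,1]$, and let $t_k$ be the value of $t(z)$ at the $k$th evaluation point. Choose an open half $J_k$ of $I_{k-1}$ that does not contain $t_k$. Let $I_k$ be the concentric closed interval of length $\frac k{k+1}|J_k|$. Then $|J_k|=2^{-k}/k$ and $|I_k|=2^{-k}/(k+1)$.

With $J_0=\mathbb R$, choose $\omega_k\in C^\infty$ as follows. It is constant on $I_k$ and zero outside $J_{k-1}$. Within $J_{k-1}$, its derivative is negative to the left of $I_k$ and positive to the right. For $k\ge2$, scale it so that it and its first $k$ derivatives are bounded by $2^{-k}$.

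Answer evaluation $k$ using $\omega_1+\dots+\omega_k$. All later terms vanish at $t_k$ together with their derivatives, so the reply is correct for $\psi\in C^\infty$.

The intervals shrink to a point $t^*$. It is the strict global minimizer of $\psi$ and the only zero of $\psi'$, and $\psi''(t^*)=0$. Moreover,

$$|t_k-t^*|\ge\frac{|J_k|-|I_k|}2=\frac{2^{-k-1}}{k(k+1)}. \tag{5.12}$$

Let $\tilde z=z^*+t^*w$ and $P=I-ww^T$. The vector $w$ is orthogonal to $\nabla\phi(z^*)$ and to the columns of $\nabla h(z^*)$, so the first derivatives agree. The new Lagrangian Hessian is $PH(\gamma)P$. Its restriction to $K$ equals that of $H(\gamma)$, because $w\in N(\gamma)$. This proves (a).

If $z$ is feasible for the new problem and near $\tilde z$, then $z-t(z)w$ is feasible for the old problem and near $z^*$. So (b) follows from (5.11).

Finally, the derivative of the new Lagrangian along $w$ is $\psi'(t(z))$. Every KKT point therefore has $t(z)=t^*$. By (5.12) and Lemma 2.3, the upper limit in (c) is at least $2^{-\alpha}$ for every $\alpha>1$. ∎

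## 6. Extension to inequality constrained problems.

We now turn to the problem of [18],

$$\min_z\ \phi(z)\qquad\text{subject to } g(z)\le0, \tag{6.1}$$

with the same smoothness. Here $\mathcal L$ and $H(\lambda)$ refer to (6.1). Let $z^*$ be a KKT point with active set $\mathcal A^*$ and critical cone

$$\mathcal C=\{w\mid\nabla\phi(z^*)^Tw=0,\ \ \nabla g_i(z^*)^Tw\le0\text{ for } i\in\mathcal A^*\}.$$

As in [18], EQ($\mathcal A$) denotes the problem with constraints $g_i(z)=0$ for $i\in\mathcal A$. For $w\in\mathcal C$, put $\mathcal I(w)=\{i\in\mathcal A^*\mid\nabla g_i(z^*)^Tw=0\}$.

ASSUMPTION 2. *The vectors $\bar\lambda^1,\dots,\bar\lambda^s$ are multipliers of* (6.1) *at $z^*$, and no nonzero $w\in\mathcal C$ satisfies*

$$H(\bar\lambda^j)w\in\operatorname{span}\{\nabla g_i(z^*)\mid i\in\mathcal I(w)\}\qquad\text{for all } j=1,\dots,s. \tag{6.2}$$

Since (6.2) implies $w^TH(\bar\lambda^j)w=0$, the second-order sufficient condition gives Assumption 2 with $s=1$. We apply the identification rule of [3, 18] to a sum of residuals:

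$$\eta=\sum_{j=1}^s\Big(\|\nabla_z\mathcal L(z,\lambda^j)\|+\|\min(\lambda^j,-g(z))\|\Big),\qquad\mathcal A=\{i\mid g_i(z)\ge-\sqrt\eta\}.$$

THEOREM 6.1. *Let Assumption* 2 *hold, and let $(z,\lambda^1,\dots,\lambda^s)$ be sufficiently close to $(z^*,\bar\lambda^1,\dots,\bar\lambda^s)$. Then $\mathcal A=\mathcal A^*$. Algorithm CM, applied to* EQ($\mathcal A$) *from $(z,\lambda^1_{\mathcal A},\dots,\lambda^s_{\mathcal A})$, produces points $z^k$ converging to $z^*$ with R-order at least $\tau_{\lceil s/q\rceil}$.*

*Proof.* We first show that $\|z-z^*\|\le C\eta$. If this fails, there is a sequence converging to $(z^*,\bar\lambda^1,\dots,\bar\lambda^s)$ along which $t=\|z-z^*\|>0$, $\eta=o(t)$, and $(z-z^*)/t\to w$.

From $\min(\lambda_i^j,-g_i(z))=o(t)$, we get $\nabla g_i(z^*)^Tw\le0$ for $i\in\mathcal A^*$, with equality whenever some $\bar\lambda_i^j>0$. Hence $w\in\mathcal C$. For $i\notin\mathcal I(w)$, the ratio $-g_i(z)/t$ is eventually bounded below by a positive number. For these $i$ we therefore have $\lambda_i^j=o(t)$ and $\bar\lambda_i^j=0$. Consequently,

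$$o(t)=\nabla_z\mathcal L(z,\lambda^j)=H(\bar\lambda^j)(z-z^*)+\sum_{i\in\mathcal I(w)}(\lambda_i^j-\bar\lambda_i^j)\nabla g_i(z^*)+o(t).$$

Dividing by $t$ and passing to the limit gives (6.2), a contradiction.

For active $i$ and small $\eta$, it follows that $|g_i(z)|\le C\eta\le\sqrt\eta$. For inactive $i$, the value $g_i(z)$ is negative and bounded away from zero, while $\eta\to0$. Thus $\mathcal A=\mathcal A^*$.

Every $w$ orthogonal to all the active gradients lies in $\mathcal C$ and has $\mathcal I(w)=\mathcal A^*$. Assumption 2 therefore makes the vectors $\bar\lambda^j_{\mathcal A^*}$ jointly noncritical for EQ($\mathcal A^*$), and Theorem 4.2 applies. ∎

This order is optimal under Assumption 2. To see it, split the equalities of Theorem 5.2 by taking $g=(h,-h)$. An evaluation with multiplier $(\lambda_+,\lambda_-)$ gives the same information as one with $\gamma=\lambda_+-\lambda_-$. Assumption 2 holds for any $s$ multipliers whose differences $\lambda_+-\lambda_-$ span $\mathbb R^s$.

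Under strict complementarity, meaning that some multiplier is positive on all of $\mathcal A^*$, the classification is complete. In that case $\mathcal C$ is the subspace $K$ of EQ($\mathcal A^*$), and the nonnegative multipliers contain a relatively open subset of its multiplier set. By Lemma 2.1, Assumption 2 can be met exactly when EQ($\mathcal A^*$) has index at most $s$. If that index is infinite, the proof of Theorem 5.4 applies with $g$ in place of $h$ in (5.11). It preserves the active set, the gradients of the objective and active constraints, and the Hessians on $\mathcal C$.

## 7. Discussion.

A small example of index 2 is

$$\min_{x\in\mathbb R,\ y\in\mathbb R^2}\ \tfrac12x^2+\|y\|^4\qquad\text{subject to } xy_1=0,\quad xy_2=0 .$$

At the origin, $\mathcal S_\gamma=\mathbb R^2$ and $N(\gamma)=\{(0,y)\mid\gamma^Ty=0\}$, so every multiplier is critical. At a point with $x=0$ and $\gamma^Ty=0$, the linear system of Algorithm SLN [18, (4.2)] is solved by

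$$\Delta x=0,\qquad\Delta y=-y/3,\qquad\Delta\gamma=0 .$$

That algorithm therefore has runs converging linearly, with ratio $2/3$, that start arbitrarily close to any primal-dual solution. Algorithm CM, started near the origin and any two linearly independent multipliers, has order at least $(1+\sqrt5)/2$ with the same evaluations per iteration.

Quadratic growth of $\phi$ on the feasible set is mentioned in [18] as a weaker second-order condition. Without a constraint qualification, it does not remove the lower bound. If we add the constraint $\psi(Y)=0$ to (5.1), then $\phi(z)=\frac12\|z-z^*\|^2$ at every feasible point. The index is unchanged. Step 2 of Lemma 5.1 also still holds, because each correction of $\psi$ vanishes near all earlier evaluation points.

The results have several limits. Corollary 5.3 is a worst-case statement over all dimensions, and particular families of index $s$ may admit faster methods. Its lower bound is proved for the smoothness class of [18], and we make no such claim for analytic data or for randomized methods. The convergence results are local. Finally, when weakly active constraints are present, we have shown Assumption 2 to be sufficient but not necessary.
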